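# Finding the k most vital edges for the minimum spanning tree problem in time $n^{k/4+O(1)}$ for fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a weighted $(k+1)$-edge-connected graph with $n$ vertices and $m$ edges, we look for $k$ edges whose removal makes a minimum spanning tree as heavy as possible. The published exact algorithms enumerate about $n^k$ solutions for fixed $k$. For every $k\ge4$ and arbitrary weights, we give a deterministic algorithm with running time $O(km\alpha(m,n))+(k\log n)^{O(k)}n^{\lfloor k/4\rfloor+1}$. It rests on a structural result: some optimal solution splits into two parts, each of which can be recovered from $\lfloor k/4\rfloor+1$ edges by choices from short precomputed lists. We also prove that the problem is W[1]-hard with parameter $k$, even on complete graphs with weights 0, 1 and 2.

**Key words:** most vital edges, minimum spanning tree, exact algorithms, cycle bases, parameterized complexity.

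## 1 Introduction

One way to measure the vulnerability of a network is to ask how much the cost of connecting its nodes can grow when $k$ links fail. When this cost is the weight of a minimum spanning tree (MST), finding the worst $k$ links is the problem $k$ MOST VITAL EDGES MST. It is also called MST interdiction with unit removal costs.

Frederickson and Solis-Oba [6] proved that the problem is NP-hard when $k$ is part of the input. Their logarithmic approximation ratio was reduced to 14 [21], to 4 [13], and recently to $2+\varepsilon$ [16]. Among exact methods, Liang [11] obtained time $O(n^k\alpha((k+1)(n-1),n))$ for fixed $k$, where $\alpha$ is the inverse Ackermann function. Bazgan, Toubaline and Vanderpooten [1, Theorem 1] obtained
$$O\big(km\alpha(m,n)+n^k\log\alpha(2(n-1),n)\big)$$
for general $k$. Weninger and Fukasawa [20] extended the enumerative approach to matroids and made it much faster in practice. We know of no published exact algorithm whose exponent, for fixed $k$ and arbitrary weights, is below $k$. Guo and Shrestha [8] showed fixed-parameter tractability in $k$ for weights 0 and 1, and left general weights open.

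In this paper we lower the exponent from $k$ to $\lfloor k/4\rfloor+1$ for every $k\ge4$, at the price of a factor $(k\log n)^{O(k)}$ (Theorem 1). The exponent is halved twice. First, we construct a family of cycles that uses each edge only a few times. A cycle through one edge of a cut must contain a second edge of that cut, and this lets us recover about half of an optimal solution from the other half. Second, we divide the remaining guesses into two groups and combine them by meeting in the middle, as Horowitz and Sahni [9] did for the knapsack problem. We also answer the question of [8]: three weights already make the problem W[1]-hard (Theorem 2).

Our cycle family builds on several earlier ideas. Cycle covers and cycle bases that use each edge few times appear in work of Parter and Yogev [17], Freedman and Hastings [7] and Knauer [10]. Recognizing cuts by their parities on cycles is the method of Pritchard and Thurimella [18], and Long, Pettie and Saranurak [15] use sparse cycle bases for connectivity labels. Our construction combines the greedy cycle packing of Erdős and Pósa [5] with the deletion of the heaviest edge of a short cycle, as in Rizzi [19]. We need two further properties: the family must span the cycles at every weight threshold, and it must provide a representative for every class of edges in series.

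Section 2 expresses the objective through parities and constructs the cycle family. Section 3 presents the algorithm, Section 4 the hardness result, and Section 5 some conclusions.

## 2 Basic concepts and preliminary results

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and nonnegative weights $w$. Adding or comparing weights takes unit time. As in [1], we assume that $G$ is $(k+1)$-edge-connected, since otherwise $k$ deletions can disconnect it. For $|S|=k$, let $\Delta(S)$ be the weight of an MST of $G-S$ minus the weight of an MST of $G$. We want to maximize $\Delta(S)$.

Break ties between weights by a fixed order. Let $T_0$ be the MST of $G$, and let $T_i$ be the minimum spanning forest of $G-(T_0\cup\dots\cup T_{i-1})$.

**Lemma 1** (Liang and Shen [12]). *If $|S|\le k$, the MST of $G-S$ is contained in $T_0\cup\dots\cup T_k$.*

This union can be built in time $O(km\alpha(m,n))$ using [3]. It is $(k+1)$-edge-connected, and an optimal solution for it is optimal for $G$. From now on $G$ denotes this subgraph, which has $M\le(k+1)(n-1)$ edges.

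We identify the edges with the numbers $1,\dots,M$ so that $w(1)\le\dots\le w(M)$, and put $G_t=(V,\{1,\dots,t\})$. We add a dummy element $0$ that lies on no cycle, and put $E_0=E\cup\{0\}$. Sets are treated as vectors over $\mathbb F_2$, with symmetric difference $\triangle$ as addition. For $F\subseteq E_0$, define
$$d(F)=\min\{t:\ \text{some cycle of }G_t\text{ contains an odd number of elements of }F\},$$
where $\min\emptyset=\infty$. We write $d(x,y)$ for $d(\{x\}\triangle\{y\})$. Clearly
$$d(F\triangle F')\ge\min\{d(F),d(F')\}.\tag{1}$$
If $F\subseteq E$ and $1\le|F|\le k$, then $G-F$ is connected, so $d(F)$ is finite.

The next lemma is a linear-algebraic form of the usual expression of the MST weight by thresholds (see, e.g., [13]).

**Lemma 2.** *Let $S\subseteq E$ with $|S|=k$. On the nonempty subsets of $S$, the function $d$ takes exactly $k$ values $t_1<\dots<t_k$. Any subsets $C_1,\dots,C_k$ of $S$ with $d(C_j)=t_j$ form a basis of $2^S$, which we call adapted. Every basis $C_1,\dots,C_k$ of $2^S$ satisfies*
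$$\Delta(S)\ \ge\ \sum_{j=1}^k w(d(C_j))-w(S),\tag{2}$$
*and equality holds for adapted bases.*

**Proof.** Let $z(H)$ be the dimension of the cycle space of a graph $H$, and let $\mathcal V_t=\{C\subseteq S:d(C)>t\}$. Consider the map $Z\mapsto Z\cap S$ on the cycle space of $G_t$. Its kernel is the cycle space of $G_t-S$, and the orthogonal complement of its image is $\mathcal V_t$. Hence $\dim\mathcal V_t=k-z(G_t)+z(G_t-S)$.

Put $\epsilon_t=z(G_t)-z(G_{t-1})$ and $\epsilon'_t=z(G_t-S)-z(G_{t-1}-S)$. Both are 0 or 1. The spaces $\mathcal V_t$ decrease from $2^S$ to $\{\emptyset\}$, and at step $t$ the dimension drops by $\epsilon_t-\epsilon_t'$. So there are exactly $k$ drops, each by one, at numbers $t_1<\dots<t_k$. This proves the first two assertions.

Kruskal's algorithm rejects edge $t$ in $G$ exactly when $\epsilon_t=1$. It rejects an edge $t\notin S$ in $G-S$ exactly when $\epsilon'_t=1$. Since $\epsilon'_t=0$ for $t\in S$,
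$$\Delta(S)=\sum_t w(t)(\epsilon_t-\epsilon'_t)-w(S)=\sum_jw(t_j)-w(S).$$
Finally, at most $k-j$ members of any basis lie in $\mathcal V_{t_j}$. Thus the $j$th smallest value of $d$ on the basis is at most $t_j$, which gives (2). □

For a cycle $Z$, we denote by $\max Z$ its edge of largest number.

**Lemma 3.** *In time $O(M^2)$ one can construct a family $\mathcal Z$ of cycles with distinct values $\max Z$, and for each $Z\in\mathcal Z$ a set $R(Z)$ of $O(\log M)$ edges, with the following properties. Here $\mathcal Z_t=\{Z\in\mathcal Z:\max Z\le t\}$.*

*(a) Each edge lies on $O(\log^2M)$ members of $\mathcal Z$.*

*(b) For every $t$, the family $\mathcal Z_t$ spans the cycle space of $G_t$.*

*(c) If $x$ lies on a cycle of $G_t$, there are $Z\in\mathcal Z_t$ and $y\in R(Z)$ with $x\in Z$ and $d(x,y)>t$.*

**Proof.** We work in rounds, starting from $H_1=G$ and stopping when $H_i$ is a tree. In round $i$, let $r=z(H_i)\ge1$. Repeatedly delete vertices of degree at most one and suppress vertices of degree two that carry no loop. The resulting multigraph, the *kernel*, is a single loop or has minimum degree at least three. It therefore has at most $3r$ edges. Each of them represents a set of edges of $H_i$, called a *segment*. Every cycle of $H_i$ is a union of segments.

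In a copy of the kernel, repeatedly find a cycle with at most $\ell=O(\log M)$ edges, remove its edges, and apply the same reductions again. As long as edges remain, there is a loop or the minimum degree is at least three, so breadth-first search finds such a cycle. Each removal lowers $z$ by at most $\ell$. We thus obtain at least $r/\ell$ edge-disjoint cycles of $H_i$.

Together these cycles contain at most $3r$ segments, so at least half of them contain at most $6\ell$ segments each. Add these latter cycles to $\mathcal Z$. Obtain $H_{i+1}$ by deleting from $H_i$ the edge $\max Z$ of each added cycle $Z$. The graph stays connected.

For an edge $x$, let $c_i(x)$ be the least value of $\max Z$ over the cycles $Z\ni x$ added before round $i$, or $\infty$ if there is none. For a cycle $Z$ added in round $i$, form $R(Z)$ by taking from each of its segments one edge that maximizes $c_i$.

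Each round multiplies $z$ by at most $1-1/(2\ell)$, so there are $O(\ell\log M)$ rounds. The cycles of one round are edge-disjoint, which proves (a). At most $2M$ cycles are found in total, each in time $O(M)$.

For (b), take an element of the cycle space of $H_i\cap G_t$. For each of its edges that is deleted in round $i$, add the cycle of that round having this edge as its maximum. These cycles belong to $\mathcal Z_t$. Since the cycles of the round are edge-disjoint, the result lies in the cycle space of $H_{i+1}\cap G_t$. After the last round the result is empty.

For (c), property (b) shows that some member of $\mathcal Z_t$ contains $x$. Choose such a cycle $Z$ from the earliest possible round $i$, and let $y\in R(Z)$ be the edge taken from the segment of $x$. Then $c_i(y)\ge c_i(x)>t$. Hence the members of $\mathcal Z_t$ from earlier rounds contain neither $x$ nor $y$. All other members are cycles of $H_i$, so they contain both or neither. By (b), $d(x,y)>t$. □

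For $F\subseteq E_0$, define the *label*
$$h(F)=\{\max Z:\ Z\in\mathcal Z,\ |Z\cap F|\text{ is odd}\}.$$
By Lemma 3,
$$|h(F)|=O(|F|\log^2M),\qquad h(F\triangle F')=h(F)\triangle h(F'),\qquad d(F)=\min h(F).\tag{3}$$

## 3 A meet-in-the-middle algorithm for finding the k most vital edges

We first define short lists of candidate edges (Section 3.1). We then show that these lists generate two parts of an optimal solution from few guesses (Section 3.2), and explain how to combine the parts (Section 3.3). The algorithm is stated in Section 3.4.

### 3.1 Candidate lists

For $f,y\in E_0$ and $t\in\{1,\dots,M,\infty\}$, define:

- $L(f)=\{0\}\cup\bigcup\{R(Z): f\in Z\in\mathcal Z\}$ and $Q(y)=\{x\in E:y\in L(x)\}$.
- $N^+(y,t)$: the $k$ edges of smallest number among those $x\in Q(y)$ with $d(x,y)\ge t$.
- $N^-(y,t)$: the first $k$ edges among those $x\in Q(y)$ with $d(x,y)<t$, in decreasing order of the *score* $w(d(x,y))-w(x)$. Ties favor the smaller number.
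- $N(y,t)=N^+(y,t)\cup N^-(y,t)$.

When fewer than $k$ edges qualify for $N^+$ or $N^-$, all are taken.

For $x\in Q(y)$, let $\beta(x,y)$ be the least finite $t$ with $x\in N^+(y,t)$, or $\infty$ if there is none. The set of edges competing for $N^+(y,t)$ shrinks as $t$ grows. Thus, for finite $t$,
$$\beta(x,y)\le t\le d(x,y)\quad\Longrightarrow\quad x\in N^+(y,t).\tag{4}$$
Finally, put $\Theta(0)=\{\infty\}$, and for $f\in E$ put
$$\Theta(f)=\{\max Z:f\in Z\in\mathcal Z\}\cup\{\beta(f,y):y\in L(f)\}.$$

The sets $L(f)$ and $\Theta(f)$ have size $O(\log^3M)$, and the sets $Q(y)$ have total size $O(M\log^3M)$. Using (3), sort each $Q(y)$ by $d(\cdot,y)$. Store the $k$ smallest edges of every suffix and the $k$ best edges by score of every prefix on which $d(\cdot,y)$ is finite. A scan of the suffix lists gives the values $\beta$, and a binary search gives any $N(y,t)$. This preprocessing takes time $kM\log^{O(1)}M$.

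A *derivation* is a sequence of elements of $E_0$ beginning with $0$. A later term $x$ is *derived* if there are earlier terms $f$ and $y$, possibly equal, such that
$$x\in L(f)\qquad\text{or}\qquad x\in N(y,t)\ \text{ for some }t\in\Theta(f).$$
Otherwise it is *free*. In a derivation of length $O(k)$, there are at most $M$ choices for a free term and $(k\log M)^{O(1)}$ choices for a derived term. Hence the derivations with at most $2k+1$ terms, of which at most $g$ are free, can be listed in time
$$M^g(k\log M)^{O(k)}.\tag{5}$$

### 3.2 Structure of an optimal solution

Throughout this subsection, $S$ is an optimal solution whose sum of edge numbers is as small as possible. We shall associate with each $x\in S$ an element $\hat x\in E_0$. We write
$$f\to x\quad\text{if}\quad x\in N(\hat x,t)\text{ for some }t\in\Theta(f).$$
In that case $x$ can be derived once $f$ and $\hat x$ have appeared. All derivations constructed below use only $0$, the edges of $S$, and the elements $\hat x$.

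**Lemma 4.** *One can choose the elements $\hat x$, a partition of $S$ into components $K_0,K_1,\dots,K_p$ (with $K_0$ possibly empty), and sets $O_i\subseteq K_i$ with $|O_i|\ge2$ for $i\ge1$. One can also partition $S\setminus\bigcup_iO_i$ into ordered pairs and single edges, called pivots, so that the following hold.*

*(i) If $x\in K_0$, then $\hat x=0$. For each $i\ge1$, some derivation with at most one free term contains $O_i$ and all $\hat x$ with $x\in K_i$.*

*(ii) Every pair $(u,v)$ satisfies $u\to v$.*

*(iii) Every pivot $x$ has a source $f$ with $f\to x$, where $f$ is $0$, or $\hat x$, or an edge of $S$ that is not a pivot.*

**Proof.** Let $t_1<\dots<t_k$ be as in Lemma 2. For $j=k,k-1,\dots,1$ we construct a set $C_j\subseteq S$ with $d(C_j)=t_j$, and we treat the edges of
$$S_j=C_j\setminus(C_{j+1}\cup\dots\cup C_k).$$
The sets $C_j$ will form a basis, so the sets $S_j$ will partition $S$. Each $S_j$ will contain at most one pivot.

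*Choice of $C_j$.* Start with any subset of $S$ on which $d$ equals $t_j$. For each $i>j$ such that this subset contains a pivot from $S_i$, add $C_i$ to it. Since $t_i>t_j$, the value of $d$ is unchanged. By induction, $C_i$ contains no pivot chosen before step $i$. It contains no pivot chosen after step $i$ either, by the definition of the sets $S_j$. Therefore the resulting set $C_j$ contains no pivot chosen so far. At the end of the construction,
$$\text{a pivot in }S_j\text{ belongs to }C_j\text{ and to no other set }C_i.\tag{6}$$

*Choice of $\hat x$.* Let $x\in S_j$. If $x$ lies on no cycle of $G_{t_j-1}$, put $\hat x=0$ and place $x$ in $K_0$. Otherwise Lemma 3(c) gives a cycle $Z_x\in\mathcal Z_{t_j-1}$ through $x$ and an edge $\hat x\in R(Z_x)$ with $d(x,\hat x)\ge t_j$. Since $d(C_j)=t_j$, the cycle $Z_x$ meets $C_j$ in an even number of edges. Choose an edge $\pi(x)\ne x$ in $Z_x\cap C_j$. In both cases,
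$$\hat x\in L(x)\quad\text{and}\quad d(x,\hat x)\ge t_j.\tag{7}$$

*Choice of pairs and pivots.* The edge $\pi(x)$ belongs to some $S_i$ with $i\ge j$. So every directed cycle of the map $\pi$ lies inside a single set $S_j$, and those inside $S_j$ are known at step $j$. Pair up arbitrarily the edges of $S_j$ that are on no directed cycle. If one edge remains, it is the pivot. This completes step $j$.

*Components.* Let $x\in S_j\setminus K_0$ and $u=\pi(x)$. By (7), $d(u,\hat u)\ge t_j$. The cycle $Z_x$ lies in $G_{t_j-1}$ and contains $u$, so it also contains $\hat u$. Consequently
$$\hat u\ne0\quad\text{and}\quad\hat x\in L(\hat u).\tag{8}$$
Thus $\pi$ maps $S\setminus K_0$ into itself and has no fixed point. Let $K_1,\dots,K_p$ be the weakly connected components of its digraph. Each $K_i$ contains exactly one directed cycle, whose set of elements we call $O_i$. We have $|O_i|\ge2$.

*Exchanges.* Suppose we replace an edge $x\in S$ by an edge $x'\notin S$, both in $S$ and in every $C_i$. We get a solution $S'$ and a basis $(C'_i)$ of $2^{S'}$. Lemma 2 gives
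$$\Delta(S')-\Delta(S)\ge w(x)-w(x')+\sum_{i:\,x\in C_i}\big(w(d(C_i'))-w(t_i)\big).\tag{9}$$
We claim that
$$x\in N^+(\hat x,t_j)\quad\text{for every }x\in S_j.\tag{10}$$
By (7), $x$ competes for this list. If it is not selected, there are $k$ edges $x'<x$ with $d(x',\hat x)\ge t_j$, and one of them lies outside $S$. For this edge, (1) gives $d(x,x')\ge t_j$. Every $C_i$ containing $x$ has $i\le j$, so $d(C'_i)\ge t_i$, again by (1). By (9), $S'$ is optimal, and its sum of edge numbers is smaller. This contradiction proves (10).

*Proof of (i) and (ii).* Put $b(x)=\beta(x,\hat x)$. Then $b(x)\in\Theta(x)$, and (10) gives $b(x)\le t_j$ for $x\in S_j$. If $u,v\in S_j$ and $b(v)\le b(u)$, then $b(v)\le b(u)\le t_j\le d(v,\hat v)$. By (4), $u\to v$. Ordering each pair accordingly proves (ii).

For (i), take as the free term an edge $u\in O_i$ that maximizes $b$, and derive $\hat u\in L(u)$. Every edge of $K_i$ reaches $u$ by iterating $\pi$. Using (8) backwards along these paths, we derive $\hat x$ for all $x\in K_i$. Finally $u\to v$ for every $v\in O_i$, so all of $O_i$ can be derived.

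*Proof of (iii).* Let $x\in S_j$ be a pivot. Put $F=(C_j\setminus\{x\})\triangle\{\hat x\}$ and $\nu=d(F)$. Since $C_j=F\triangle\{x\}\triangle\{\hat x\}$, relations (1) and (7) give
$$\min\{\nu,d(x,\hat x)\}=t_j.$$
If $\nu=\infty$, take $f=0$. Otherwise, by (3), $\nu=\max Z$ for some $Z\in\mathcal Z$ meeting $F$, and we take $f\in Z\cap F$. In both cases $\nu\in\Theta(f)$, and by (6) the element $f$ has one of the forms required in (iii).

It remains to show that $x\in N(\hat x,\nu)$. If $\nu=t_j$, this is (10). Otherwise $d(x,\hat x)=t_j<\nu$, so $x$ competes for $N^-(\hat x,\nu)$. If it is not selected, some selected edge $x'$ lies outside $S$. By (6), replacing $x$ by $x'$ changes only $C_j$, which becomes $C'_j=F\triangle\{\hat x\}\triangle\{x'\}$. Since $d(x',\hat x)<\nu$, relation (1) gives $d(C'_j)\ge d(x',\hat x)$. By (9), $\Delta(S')-\Delta(S)$ is at least the score of $x'$ minus the score of $x$. Either this difference is positive, or it is zero and $x'<x$. Both cases contradict the choice of $S$. □

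Lemma 4 yields one derivation of $S$ with at most $k/2$ free terms, one for each $O_i$ and one for each pair. The next lemma distributes them between two independent derivations.

**Lemma 5.** *There are two derivations that together contain $S$, each with at most $2k+1$ terms and at most $\lfloor k/4\rfloor+1$ free terms.*

**Proof.** We call the two derivations *sides*, and measure cost by the number of free terms. To *open* a component on a side means to insert its derivation from Lemma 4(i) at the beginning of that side, at cost at most one. The component $K_0$ is open on both sides at no cost. Every component will be open on at least one side.

*Bundles.* We partition $S\setminus\bigcup_iO_i$ into bundles.

A pivot whose source is not in a pair forms a bundle of size one. It *needs* its own component, and also $K_i$ if its source lies in $O_i$. It can be derived at no cost on a side where these components are open.

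For a pair $(u,v)$, let $P_u$ and $P_v$ be the sets of pivots with sources $u$ and $v$. If both are nonempty, form the two bundles $\{u\}\cup P_u$ and $\{v\}\cup P_v$. Otherwise form the single bundle $\{u,v\}\cup P_u\cup P_v$. Each such bundle can be written $x_1,\dots,x_s$, with $s\ge2$, so that for some $c\in\{x_1,x_2\}$,
$$x_1\to x_2\qquad\text{and}\qquad c\to x_i\ \text{ for all }i\ge3.$$
It *needs* the components of $x_2,\dots,x_s$. On a side where these are open, it costs at most one free term, namely $x_1$.

A bundle is *large* if it has at least four edges, and *small* otherwise. A large bundle can always be covered at cost one on each side. On a side where the component of $x_2$ is open, insert $x_1$ and derive $x_2$. On the other side insert $c$. Then derive each remaining $x_i$ on a side where its component is open.

*Shared components.* Components declared *shared* will be open on both sides. Initially only $K_0$ is shared. A *link* is a small bundle that needs two distinct unshared components, so a link has size one or three. As long as some unshared component is needed by two different links, declare it shared. These two bundles then cease to be links.

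At the end, let $X$ be the number of large bundles plus the number of shared components other than $K_0$. These objects cost at most $X$ on each side. Call the unshared components and the bundles of size two or three *items*, and let $Y$ be the number of items.

Assign four of its edges to each large bundle, two of its edges to each bundle of size two or three, and two edges of $O_i$ to each component $K_i$ with $i\ge1$. A bundle of size one or three has one edge left. Assign to each shared component $K_i$ with $i\ge1$ the leftover edges of the two links that caused it to be shared. No edge is assigned twice, so
$$4X+2Y\le k.\tag{11}$$

*Dividing the items.* Each unshared component is now needed by at most one link. Each small bundle that is not a link needs at most one unshared component. The *run* of an unshared component $K$ consists of $K$, followed by the small bundles that need $K$ and are not links.

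Form a list that starts with the small bundles needing no unshared component and continues with all the runs. For each link, make the runs of its two components consecutive and place the link between them. For a link $x_1,x_2,x_3$, the run of the component of $x_2$ comes first.

Give the first side the longest prefix of this list with at most $\lfloor Y/2\rfloor+1$ items. Give the second side the rest, which has at most $\lfloor Y/2\rfloor$ items. Each side opens its components and covers its bundles, paying one per item. The bundles separated from a component they need are handled as follows.

- If the prefix ends with a link, this link is the only such bundle. Insert its last edge on the second side. If it has size three, its edges $x_1$ and $x_2$ are still covered on the first side at cost one.
- Otherwise, every bundle of the prefix has its components open on the first side. The only component that a bundle of the second side can miss is the last component of the prefix. Open it, if it exists, on the second side too.

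In either case the second side pays at most one more. By (11), each side costs at most $X+\lfloor Y/2\rfloor+1\le\lfloor k/4\rfloor+1$. After repeated terms are deleted, each side has at most $2k+1$ terms. □

### 3.3 Combining two partial solutions

A *pattern* is a basis of $2^{\{1,\dots,k\}}$. Once a set $S$ of $k$ edges is ordered, a pattern defines a basis of $2^S$.

**Lemma 6.** *One can list, in time $k^{O(k)}$, a family of patterns that contains an adapted basis for every ordered set of $k$ edges.*

**Proof.** Let $S$ be such a set, and let $t$ be one of its numbers $t_j$. By the proof of Lemma 2, edge $t$ lies on a cycle of $G_t$ and on no cycle of $G_t-S$. If $t\in S$, then $C=\{t\}$ satisfies $d(C)=t$.

If $t\notin S$, let $W$ be the vertex set of the connected component of $G_{t-1}-S$ containing one end of $t$. Let $C$ be the set of edges of $S$ with exactly one end in $W$. Edge $t$ leaves $W$, and the other edges of $G_t$ leaving $W$ are exactly the edges of $C$ that lie in $G_t$. Hence a cycle of $G_t$ meets $C$ an odd number of times exactly when it contains $t$. Again $d(C)=t$.

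Any two of the sets $W$ are nested or disjoint. We can therefore order the $2k$ ends of the edges of $S$ so that the ends in each $W$ are consecutive. Every chosen set $C$, including the singletons, then consists of the edges with exactly one end in some interval. There are at most $(2k)!\,(2k)^{2k}$ choices of an order and $k$ intervals. We list them and keep those that define a basis. □

**Lemma 7.** *Let $\mathcal A$ be a family of sets of at most $k$ edges. The maximum of $\Delta(A\cup B)$ over disjoint $A,B\in\mathcal A$ with $|A|+|B|=k$, and a pair attaining it, can be found in time $|\mathcal A|\,(k\log(M|\mathcal A|))^{O(k)}$.*

**Proof.** Write each set as an increasing tuple, and order $A\cup B$ by putting $A$ before $B$. Fix $|A|$ and a pattern from Lemma 6. The basis sets have the form $C_j=A_j\cup B_j$, where $A_j\subseteq A$ depends only on $A$, and $B_j\subseteq B$ only on $B$. By Lemmas 2 and 6, it suffices to maximize the right side of (2) for each such choice.

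Also fix integers $l_1,\dots,l_k$ between $0$ and $O(k\log^2M)$, and a set $J\subseteq\{1,\dots,k\}$. There are $(k\log M)^{O(k)}$ choices in all. Discard $A$ if $|h(A_j)|<l_j$ for some $j$. Otherwise, the *key* of $A$ records the $l_j$ smallest elements of $h(A_j)$ for every $j$. Let $a_j$ be the next element of $h(A_j)$, or $\infty$ if there is none. Define the key of $B$ and the numbers $b_j$ in the same way.

Call $A$ and $B$ *compatible* if they are disjoint, have the same key, and satisfy $a_j<b_j$ for $j\in J$ and $b_j<a_j$ for $j\notin J$. For a compatible pair, (3) gives $d(C_j)=\min\{a_j,b_j\}$. The right side of (2) is then
$$\Big(\sum_{j\in J}w(a_j)-w(A)\Big)+\Big(\sum_{j\notin J}w(b_j)-w(B)\Big).\tag{12}$$
A tuple whose own term in (12) involves $\infty$ is in no compatible pair and is discarded. Conversely, if $A$ and $B$ are disjoint, then $d(C_j)$ is finite, so $h(A_j)\ne h(B_j)$ for every $j$. Hence every disjoint pair is compatible for some choice of $(l_j)$ and $J$.

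Sort the tuples by key. For each key, store the points $(b_1,\dots,b_k,B)$ in a range tree, with the second term of (12) as their values. The dimension is at most $2k$. A range tree on $s\ge2$ points in dimension $\delta$ is built in time $s\cdot O(\log s)^\delta$ and finds a point of maximum value in a box in time $O(\log s)^\delta$ [2].

For a given $A$, the inequalities restrict each $b_j$ to an interval. Disjointness restricts each coordinate of $B$ to a union of at most $k+1$ intervals. Thus at most $(k+1)^k$ box queries find the best $B$ compatible with $A$. □

### 3.4 Description and complexity of the algorithm

> **Algorithm 1**
>
> 1. Replace $G$ by $T_0\cup\dots\cup T_k$ and number its edges by weight.
> 2. Construct the cycle family of Lemma 3 and the lists of Section 3.1.
> 3. List all derivations with at most $2k+1$ terms and at most $\lfloor k/4\rfloor+1$ free terms. Let $\mathcal A$ consist of all sets of at most $k$ edges contained in one of them.
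> 4. Using Lemma 7, return the best union of two disjoint members of $\mathcal A$ of total size $k$.

**Theorem 1.** *Let $k\ge4$. On every $(k+1)$-edge-connected graph with $n$ vertices, $m$ edges and arbitrary nonnegative weights, Algorithm 1 solves $k$ MOST VITAL EDGES MST deterministically in time*
$$O(km\alpha(m,n))+(k\log n)^{O(k)}\,n^{\lfloor k/4\rfloor+1}.$$

**Proof.** Let $S$ be the optimal solution of Section 3.2. Let $A$ be the set of its edges that occur in the first derivation of Lemma 5, and let $B=S\setminus A$. Both sets belong to $\mathcal A$, so step 4 returns an optimal solution.

Step 1 takes time $O(km\alpha(m,n)+M\log M)$, and step 2 takes time $O(M^2)+kM\log^{O(1)}M$. Put $g=\lfloor k/4\rfloor+1$. By (5), both $|\mathcal A|$ and the time of step 3 are at most $M^g(k\log M)^{O(k)}$. In particular $\log|\mathcal A|=O(k\log M)$, so Lemma 7 gives a bound of the same form for step 4. The result follows from $M\le(k+1)n$ and $g\ge2$. □

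The assumption $k\ge4$ serves only to absorb the time $O(M^2)$ of Lemma 3. For smaller $k$, a randomized construction reduces this term.

**Corollary 1.** *For $k\le3$ and every fixed $\varepsilon>0$, the problem on $(k+1)$-edge-connected graphs can be solved exactly in expected time $O(m\alpha(m,n)+n^{1+\varepsilon})$.*

**Proof.** We use a result of Liu, Sachdeva and Yu [14, Theorem 1.2]. For a fixed integer $c\ge1$ and a multigraph with $n'$ vertices and $m'$ edges, their algorithm runs in time $O(m'n'^{1/(c+1)})$. With high probability, it returns edge-disjoint cycles of length $O(\log n')^c$ that cover all but $O(n')$ edges. We check the output and repeat on failure.

Consider a round of Lemma 3. If $r$ is below a suitable constant, take one cycle. Otherwise expand the vertices of the kernel into paths, obtaining a graph of maximum degree three with $O(r)$ vertices. Split a spanning tree of this graph into subtrees with at most $2B$ vertices, all but one having at least $B$ vertices. Contract the subtrees and keep only the $r$ non-tree edges.

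For a large enough constant $B$, the cited algorithm covers at least $r/2$ of these edges by cycles of length at most $\lambda=O(\log n)^c$. Degrees are $O(B)$, so each cycle meets $O(\lambda)$ others. A greedy selection gives $\Omega(r/\lambda^2)$ vertex-disjoint cycles, which lift through the subtrees to disjoint cycles of the expanded graph. In the kernel these become edge-disjoint nonempty subgraphs with even degrees, and we take one cycle from each.

The rest of the proof of Lemma 3 applies with $\ell=O(\lambda^2)$. The number of rounds and the sizes of the lists and labels remain polylogarithmic. Since $g=1$, choosing $c>1/\varepsilon$ gives the bound. □

**Remark.** For fixed $k$, and up to polylogarithmic factors, Theorem 1 gives time $n^2$ for $4\le k\le7$ and $n^3$ for $8\le k\le11$. The bounds of [1, 11] are $n^k$ in these cases. The improvement persists for growing $k=n^{o(1)}$, where our bound is $n^{k/4+1+o(k)}$. The polylogarithmic factors are large, and we make no claim about practical performance.

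## 4 Parameterized hardness of finding the k most vital edges

The next result shows that the exponent of $n$ cannot be made independent of $k$ unless FPT = W[1].

**Theorem 2.** *$k$ MOST VITAL EDGES MST is W[1]-hard with parameter $k$, even on complete graphs with weights in $\{0,1,2\}$.*

**Proof.** We reduce from the W[1]-hard problem of deciding whether a graph $\Gamma$ has a clique on $r$ vertices [4]. Assume $r\ge4$, and put $q=\binom r2$ and $k=4q$.

For each vertex $u$ of $\Gamma$, create a cycle $Y_u$ of edges of weight 0. It has one special vertex $(u,e)$ for every edge $e$ incident with $u$, and at least $k+2$ ordinary vertices. No two special vertices are consecutive on it.

All ordinary vertices together form one *cell* $V_0$. For each edge $e=uv$ of $\Gamma$, the vertices $(u,e)$ and $(v,e)$, together with $k$ new vertices, form a cell $V_e$. Two vertices that are not yet adjacent are joined by an edge of weight 1 if they are in the same cell, and of weight 2 otherwise. The resulting graph $G$ is complete and $(k+1)$-edge-connected.

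Let $|S|=k$. An MST of $G-S$ has weight $(\kappa_0-1)+(\kappa_1-1)$, where $\kappa_i$ is the number of connected components formed by the remaining edges of weight at most $i$. Suppose that $S$ contains $s$ edges of weight 0, lying on $a$ different cycles. Then deleting $S$ increases $\kappa_0$ by $s-a$.

Each cell is a clique on at least $k+2$ vertices with weights at most 1, so it stays connected by such edges. For $e=uv$, exactly four edges of weight at most 1 leave $V_e$. They all end in $V_0$, two lying on $Y_u$ and two on $Y_v$. Hence $\kappa_1$ increases by the number $b$ of cells $V_e$ whose four edges are all in $S$. Therefore
$$\Delta(S)=s-a+b,\qquad s\le4q,\qquad b\le\min\Big\{q,\binom a2\Big\}.$$

If $a<r$, then $b-a\le a(a-3)/2<r(r-3)/2=q-r$, because $r\ge4$. If $a\ge r$, then $b-a\le q-r$, with equality only when $a=r$ and $b=q$. So $\Delta(S)\ge5q-r$ implies that $\Gamma$ has $q$ edges on $r$ vertices, which form a clique. Conversely, given such a clique, deleting the four edges of each of its $q$ cells gives $\Delta(S)=5q-r$. □

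## 5 Conclusions

For every $k\ge4$, the exponent $k$ of explicit enumeration can be replaced by $\lfloor k/4\rfloor+1$, up to a factor $(k\log n)^{O(k)}$, deterministically and for arbitrary weights. Three weights suffice to exclude fixed-parameter tractability unless FPT = W[1]. We do not know whether the coefficient $1/4$ can be lowered, or whether time $f(k)n^{o(k)}$ is possible.

The exchanges in Lemma 4 use the fact that all edges are equally costly to remove. Our algorithm therefore does not cover the variant with individual removal costs and a budget.
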